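# Smoothed Analysis of Optimal Control for Continuous-Time Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for time-bounded reachability in continuous-time Markov games rely on the observation that optimal strategies seldom change their decisions. We justify this observation for randomly perturbed games. Consider a normed game with $m$ location-action pairs and time bound $T$, whose rates into the goal and into a sink receive noise of magnitude $\sigma$. We prove that the expected number of switching points is $\exp(O(\sqrt{H\log(mH)}))$, where $H=T+\log(m/\sigma)$. This is polynomial in $m$ and $1/\sigma$ when $T=O(\log(m/\sigma))$, whereas an unperturbed game can need $2^{\Omega(m)}$ switching points for $T=1$. We also give an algorithm whose running time is linear in the number of switching points, and polynomial in $m$, $T$ and the number of *digits* of precision. It runs in smoothed polynomial time, for every $T$, on games that are absorbed at a fixed positive rate. Under noise that preserves the transition graph, its expected time is polynomial in the input size, $T$, $1/\sigma$ and the number of digits, provided that no choice lies on a cycle. For noise on the final payoffs and three actions per location, we prove upper and lower bounds that match, up to a constant in the exponent, over a wide range of parameters.

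## 1 Introduction

Continuous-time Markov decision processes (CTMDPs) and games (CTMGs) model systems that combine random delays with decisions. Their basic analysis problem is *time-bounded reachability*: find the optimal probability of reaching a goal within time $T$, together with strategies that achieve it. Optimal strategies change their decisions at finitely many *switching points* [13,17], but the proofs of this fact give no usable bound on their number.

Plain discretisation reaches precision $\pi$ in a number of steps proportional to $1/\pi$ [15]. Fearnley, Rabe, Schewe and Zhang [7] reduced this to $\pi^{-1/k}$ with their $\varepsilon$-nets of level $k$. Their cost bound grows exponentially with $k$, because each level may multiply the number of switching points. They doubted that this happens in practice, and their experiments support the doubt. The adaptive methods of [3,4] also profit from rare switching, and the method of [5] performs well on many benchmarks. To our knowledge, no published result explains why switching should be rare, or gives a running time that is polynomial in the size of the game and $\log(1/\pi)$.

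**Our contribution.** We provide such results in the smoothed setting of Spielman and Teng [18]. An adversary picks a game, noise of magnitude $\sigma$ is applied, and the resulting game must be solved to a precision $\pi$ that may be far smaller than $\sigma$.

We first show that switching is the only obstacle to high precision. A game with $K$ switching points can be solved in time $(K+1)\cdot\mathrm{poly}(m,T,\log\frac1\pi)$. We then bound the expectation of $K$ as follows.

| Noise on | Games | Expected number of switching points |
|---|---|---|
| rates into goal and sink | all | $\exp(O(\sqrt{H\log(mH)}))$, with $H=T+\log\frac m\sigma$ |
| the same, redrawn every time unit | all | $T\,(m/\sigma)^{O(1)}$ |
| rates into goal and sink | absorbed at rate $\ge\gamma$ | $(m/(\gamma\sigma))^{O(1/\gamma)}$, for every $T$ |
| all non-zero rates | reachability, no choice on a cycle | polynomial, outside an exponentially short final interval |
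| final payoffs | all, with action set $\Sigma$ | as in the first row, with $H=\lvert\Sigma\rvert T+\log\frac m\sigma$ |

For three actions, the last row is tight up to the constant in the exponent whenever $T\ge8$ and $C\log m\le T+\log\frac1\sigma\le m$, for a constant $C$. The first row is tight in the same sense for $T=1$. We do not know whether its dependence on $T$ is necessary.

Smoothed polynomial algorithms are known for deterministic discounted and mean-payoff games [1,10,11], while policy iteration for MDPs has superpolynomial smoothed complexity [6]. Those results concern stationary strategies. We count switching points in the manner of the Kac–Rice formula [2]. Hanin and Rolnick [8] count the linear regions of random ReLU networks in a similar way, assuming that no weights are shared. Our difficulty is that the same random numbers act at every moment, so their indirect effect on a decision can cancel their direct effect. We control this by tracking the total variation of a density along the Bellman flow, in the spirit of Lasota and Yorke [9]. That estimate is exponential in $T$. We then use the nets of [7] as a counting device to take a square root in the exponent.

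## 2 Preliminaries

**Definition 1.** A *normed Markov game* consists of:

- a finite set $L$ of locations, divided between a reachability player and a safety player;
- non-empty action sets $\Sigma(l)\subseteq\Sigma$;
- rates $\mathbf R(l,a,k)\ge0$ for $k\ne l$, whose sum over $k$ (the *total rate* of the action) is at most $1$;
- payoffs $x\in[0,2]^L$.

The reachability player maximises, and the safety player minimises, the expected payoff of the location occupied at time $T$. In a *reachability game*, $x$ is the indicator of a set of absorbing locations. In a CTMDP one player owns all locations.

We write $m=\sum_l|\Sigma(l)|$ and assume $m\ge2$. Rescaling time makes any game normed and $T$ a positive integer. Thus $T$ is essentially the original time bound multiplied by the largest total rate. Logarithms are natural, $\|\cdot\|$ is the maximum norm, and all implied constants are absolute.

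### Characterisation of the value

Throughout, $t$ is the time that *remains*. The *quality* of an action at $z\in\mathbb R^L$ is
$$q_{l,a}(z)=\sum_{k\ne l}\mathbf R(l,a,k)(z_k-z_l)=:\sum_k\mathbf Q(l,a,k)z_k .$$
The vector $v(t)$ of optimal values solves the Bellman equation [7,13,17]
$$\dot v=F(v),\qquad v(0)=x,\qquad F_l(z)=\mathop{\mathsf{opt}}_{a\in\Sigma(l)}q_{l,a}(z),\tag{1}$$
where $\mathsf{opt}$ is $\max$ or $\min$ according to the owner of $l$. We use the following standard fact, a version of [7, Lemma 2].

**Lemma 1.** *If $\dot y=F(y)$ and $z$ is Lipschitz, then for $s\le t$,*
$$\|z(t)-y(t)\|\le\|z(s)-y(s)\|+\int_s^t\|\dot z-F(z)\|.$$
*If also $\dot z=F(z)$ and $z(s)\ge y(s)$, then $z(t)\ge y(t)$. This remains true when the rates and action sets are piecewise constant in time.*

In particular $v(t)\in[0,2]^L$ and $\|\dot v\|\le2$. Since $F$ is 2-Lipschitz, $\dot v$ is 4-Lipschitz.

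### Strategies and switching points

We consider strategies that choose an action from the location and the remaining time, and are piecewise constant in time. A *switching point* is a pair $(l,t)$ at which the choice changes. A pair of strategies is *optimal* if it attains $\mathsf{opt}$ in (1) at every location for almost all $t$. Let $K_\tau$ be the least number of switching points of a pair that is optimal on $[\tau,T]$, and let $K=K_0$.

To *solve a game to precision* $\pi\le\frac14$ is to compute $v(T)$ up to $\pi$, together with a strategy for each player that guarantees $v_l(T)$ up to $\pi$ from every location $l$. Algorithms may read real inputs to as many bits as they need.

For two actions $a,a'\in\Sigma(l)$ with different rates, the function $g(t)=q_{l,a}(v(t))-q_{l,a'}(v(t))$ is their *gap*, and its zeros are *ties*. There are fewer than $m^2$ gaps, and $K$ is at most the total number of ties in $[0,T]$. Each gap has the form $\langle c,v(t)\rangle$, where $c$ is a difference of two probability vectors. Hence $\|c\|_1\le2$, and $\dot g$ is 8-Lipschitz.

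### Noise

Let $0<\sigma\le\frac1{32}$. The unperturbed payoffs lie in $[0,1]$. Each occurrence of $\xi$ below is an independent uniform sample from $[0,\sigma]$.

- **Absorption noise.** The game has absorbing locations $\top$ and $\bot$ with payoffs $1$ and $0$, and total rates at most $\frac12$. For every action of every other location, we add $\xi$ to the rate into $\top$ and $\xi$ to the rate into $\bot$.
- **Structured noise.** Every non-zero rate is multiplied by $e^{-\xi}$.
- **Payoff noise.** We add $\xi$ to every payoff.

Every reachability game can be put into the form needed for absorption noise by merging its goals, adding a sink and doubling $T$. Our bounds for absorption noise hold for all games of that form, so they also hold if the remaining rates are perturbed independently within it.

## 3 Computing Optimal Control for Perturbed Markov Games

### 3.1 From Switching Points to Running Time

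Like the methods of [3,4], our algorithm keeps its current actions until another action looks sufficiently better. The new ingredient is the choice of tolerance. It starts exponentially small and doubles every $\frac1{16}$ time units, so it always exceeds the error accumulated so far. Every change that the algorithm makes is then a strict improvement at the *true* value vector, and can be charged to the true solution.

**Theorem 1.** *A deterministic algorithm solves every normed Markov game to precision $\pi$ in time $(K_\tau+1)\cdot\mathrm{poly}(m,T,\log\frac1\pi)$, where $\tau=2^{-16T-6}\pi$.*

### 3.2 Steep Ties and Shallow Ties

Let $g=\langle c,v\rangle$ with $\|c\|_1\le2$, and let $0<\eta\le1$. A zero $t$ of $g$ is *$\eta$-steep* if $|\dot g(t)|\ge\eta$, and *$\eta$-shallow* otherwise. We write
$$N(b)=\exp\sqrt{b\log(mb)}.$$
A steep zero is visible in every good approximation of $v$, so the $\varepsilon$-nets of [7] limit the number of steep zeros in any game.

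**Lemma 2.** *The function $g$ has at most $N(b)^{O(1)}$ $\eta$-steep zeros in $[0,T]$, where $b=T+\log(256m/\eta^2)$.*

Near a shallow zero, $g$ stays small for a comparatively long time. Noise makes this unlikely.

**Lemma 3.** *Suppose that the game is random, and that $\Pr(|g(t)|\le s)\le Ds$ for all $t\in[0,T]$ and $s>0$. Then the expected number of $\eta$-shallow zeros in $[0,T]$ is at most $DT\eta$.*

### 3.3 The Probability of a Small Gap

It remains to find $D$. The flow of (1) can shrink volumes by a factor $e^{|L|t}$, so following the maximum of a density gives a bound that is exponential in the size of the game. We follow its variation instead. For a probability density $\rho$, let $V(\rho)$ be the sum of the total variations of its distributional partial derivatives. The uniform density on a box with sides $\lambda_i$ has $V=\sum_i2/\lambda_i$.

We state the estimate for equations with additional constant terms:
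$$\dot z_l=\mathop{\mathsf{opt}}_{a\in\Sigma(l)}\Big(r_{l,a}+\sum_{k\in L'}\mathbf Q(l,a,k)z_k\Big)\qquad(l\in L'),\tag{2}$$
where $L'\subseteq L$, the matrix $\mathbf Q$ is fixed, and the $r_{l,a}$ are real numbers. The growth rates below do not depend on the number of locations.

**Lemma 4.** *Let $\psi$ be an affine function in which some variable has a coefficient of absolute value at least $\kappa>0$.*

1. *If $(r,z(0))$ has a compactly supported density $\rho_0$, then $\Pr(|\psi(r,z(t))|\le s)\le\frac s\kappa\, e^{3t}\,V(\rho_0)$.*
2. *If $r$ is fixed and $z(0)$ has a compactly supported density $\rho_0$, then $\Pr(|\psi(z(t))|\le s)\le\frac s\kappa\, e^{6|\Sigma|t}\,V(\rho_0)$.*

Under absorption noise the payoffs are not random, so Lemma 4 does not apply directly. We add a random vector to the payoffs and compensate for it in the constant terms. This is potential-based reward shaping [16], and it changes no gap.

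**Lemma 5.** *Under absorption noise, every gap satisfies the hypothesis of Lemma 3 with $D=14(m/\sigma)e^{3T}$. Under payoff noise, every gap, rescaled so that $\|c\|_1=2$, satisfies it with $D=(m^2/\sigma)e^{6|\Sigma|T}$.*

Choosing $\eta=1/D$ gives our main result.

**Theorem 2.** *Let $H=T+\log(m/\sigma)$ under absorption noise, and $H=|\Sigma|T+\log(m/\sigma)$ under payoff noise. Then*
$$\mathbb E[K]\le\exp\big(O(\sqrt{H\log(mH)})\big),$$
*and the perturbed game can be solved to precision $\pi$ in expected time $\exp(O(\sqrt{H\log(mH)}))\cdot\log^{O(1)}(1/\pi)$.*

For $H=O(\log(m/\sigma))$ this is polynomial in $m$, $1/\sigma$ and $\log(1/\pi)$. The theorem allows arbitrary payoffs outside $\{\top,\bot\}$, so it can also be applied to one time unit after another.

**Corollary 1.** *If the absorption noise is drawn afresh for every unit of time, then $\mathbb E[K]\le T(m/\sigma)^{O(1)}$. The resulting game can be solved to precision $\pi$ in expected time $\mathrm{poly}(m,T,\frac1\sigma,\log\frac1\pi)$.*

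### 3.4 Long Time Bounds

We return to noise that is drawn only once, and give two classes of games for which long time bounds are harmless. The first is the analogue of a fixed discount factor.

**Theorem 3.** *Suppose that $\mathbf R(l,a,\top)+\mathbf R(l,a,\bot)\ge\gamma>0$ for all $l\notin\{\top,\bot\}$ and $a\in\Sigma(l)$. Under absorption noise, and for every $T$,*
$$\mathbb E[K]\le\big(m/(\gamma\sigma)\big)^{O(1/\gamma)}.$$
*The perturbed game can be solved to precision $\pi$ in expected time $(m/(\gamma\sigma))^{O(1/\gamma)}\log^{O(1)}(1/\pi)$.*

The square root in Theorem 2 is essential here. The probability that switching continues beyond time $t$ decays only like $e^{-\gamma t}$, which would not compensate for a factor $e^{3t}$.

For the second class, form the graph with an edge from $l$ to $k\ne l$ whenever some $\mathbf R(l,a,k)$ is positive. A game has *acyclic choices* if every location with several actions lies on no cycle, and each of its actions has positive total rate.

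**Theorem 4.** *Consider a reachability game with acyclic choices whose non-zero rates are at least $\mu$. Under structured noise, for $0<\tau\le1$,*
$$\mathbb E[K_\tau]=O\Big(m^2\Big(T+\frac m\sigma\Big)\Big(T+m\log\frac m{\mu\tau}\Big)\Big).$$
*The perturbed game can be solved to precision $\pi$ in expected time $\mathrm{poly}(m,T,\frac1\sigma,\log\frac1\mu,\log\frac1\pi)$.*

## 4 Lower Bounds and Conclusion

Our last result shows that noise is needed, and that the form of the bound in Theorem 2 is not an artefact. The construction composes oscillating functions, as Telgarsky [19] does for neural networks. It represents signed quantities as differences of values, a device also used in [12].

**Theorem 5.** *There is a constant $C$ such that the following hold. In the first two items, $b=T+\log(1/\sigma)$ satisfies $C\log m\le b\le m$. All three CTMDPs have acyclic choices and at most $m$ location-action pairs.*

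1. *For $T\ge8$, some CTMDP with three actions has $K\ge\exp(\Omega(\sqrt{b\log m}))$ for every outcome of the payoff noise.*
2. *For $T=1$, some reachability CTMDP has $K\ge\exp(\Omega(\sqrt{b\log m}))$ for every outcome of the absorption noise.*
3. *For $T=1$ and all large $m$, some unperturbed reachability CTMDP, with rates of $O(m^2)$ bits, has $K_{1/4}\ge2^{\Omega(m)}$.*

The frequent switching that [7] considered unlikely therefore does occur in the worst case. In the settings of Theorems 2–4, noise limits it enough to make high precision affordable. Two questions remain open. Is the expected number of switching points under absorption noise polynomial in $m$, $T$ and $1/\sigma$ for all games? Does Theorem 4 extend to choices that lie on cycles?

## A Proof of Lemma 1

If $l$ maximises $z_l-y_l$, then $q_{l,a}(z)\le q_{l,a}(y)$ for all $a$, and so $F_l(z)\le F_l(y)$. Hence $\max_l(z_l-y_l)$ has derivative at most $\|\dot z-F(z)\|$ almost everywhere. The same holds for $\max_l(y_l-z_l)$. Both claims follow by integration. ∎

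## B Proof of Theorem 1

**The algorithm.** Divide $[0,T]$ into $16T$ blocks of length $\frac1{16}$. Let $\pi'$ be the power of two in $(\pi/2,\pi]$. Block $j$ has tolerance $\theta_j=2^{j-16T}\pi'$, and we set $\delta=\theta_1/64>\tau$.

The algorithm builds a pair of strategies $\mathcal S$, starting at $t=0$ with arbitrary actions. Let $z(t)$ be the exact vector of expected payoffs under $\mathcal S$, so that $\dot z=\mathbf Q_{\mathcal S(t)}z$ and $z(0)=x$. The *advantage* of an action is the amount by which its quality is better, for the owner of the location, than that of the current action. At a time $t\in[\frac{j-1}{16},\frac j{16})$, one iteration does the following.

1. At each location where some action has computed advantage at least $\theta_j/2$, switch to an action of best computed quality.
2. Approximate $z(t+s)=e^{s\mathbf Q_{\mathcal S(t)}}z(t)$ by its Taylor polynomial of degree $d$ in $s$. Advance $t$ by the largest multiple $s$ of $\delta$ that does not pass the end of the block, and for which all computed advantages are at most $\theta_j$ on $[t,t+s]$.

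We round the inputs, and the stored approximation of $z$, to $d$ bits. The matrices $e^{s\mathbf Q_{\mathcal S(t)}}$ are stochastic, so errors only add up. Hence, for some $d=O(\log(mT/\theta_1))$, during the first $T/\delta$ iterations the computed vector and all computed advantages are within $\theta_1/16$ of their exact values at $z$. Step 2 takes polynomial time, using binary search on $s$ and exact real root isolation.

**Progress.** An exact advantage changes by at most $4\delta=\theta_1/16$ in time $\delta$. After step 1, the computed advantages on $[t,t+\delta]$ are therefore at most $\theta_j/2+3\theta_1/16\le\theta_j$. So $s\ge\delta$, and there are indeed at most $T/\delta$ iterations.

If step 2 stops before the end of the block, then some computed advantage exceeds $\theta_j$ within a further time $\delta$. At the start of the next iteration it is at least $\theta_j-3\theta_1/16\ge\theta_j/2$, which causes a switch. The number of iterations is thus at most $16T$ plus the number of switches.

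**Correctness.** On block $j$ we have $\|\dot z-F(z)\|\le\frac{17}{16}\theta_j$. By Lemma 1, on that block,
$$\|z-v\|\le\tfrac1{16}\cdot\tfrac{17}{16}\sum_{i\le j}\theta_i\le\theta_j/7.\tag{3}$$
Now restrict one player to the actions prescribed by $\mathcal S$. The value of the restricted game is what that player's strategy guarantees. The bound on $\|\dot z-F(z)\|$ also holds for the restricted operator, so this value is within $\pi/7$ of $z(T)$, and within $2\pi/7$ of $v(T)$.

**The number of switches.** By (3), at a switch in block $j$ the new action is better than the old one at $v(t)$ by at least
$$\theta_j/2-\theta_1/16-2\theta_j/7\ge\theta_1/8.$$
At most $m$ switches occur at $t=0$, and all others occur in $[\delta,T]$. Cut $[\delta,T]$ at the integers and at the switching points of a pair that attains $K_\tau$. On each of the at most $K_\tau+T$ parts, $v$ solves a linear equation. It is therefore within $\theta_1/32$ of a Taylor polynomial $p$ of degree $O(d)$, and every switch is a strict improvement at $p(t)$.

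The roots of the non-zero polynomials $q_{l,a}(p)-q_{l,a'}(p)$ divide the part into $O(m^2d)$ points and open intervals. On each of these, the order of the qualities at $p$ is constant, so fewer than $m$ switches occur. In total there are $O(m^3d(K_\tau+T))$ switches. ∎

## C Proof of Lemma 2

We extend the solution of (1) beyond $T$. Let $k=\lceil\sqrt{b/\log(mb)}\,\rceil$ and $\varepsilon=\frac12e^{-b/k}$, and cover $[0,T+1]$ by consecutive intervals of length $\varepsilon$. On the interval that starts at $t_0$, define the nets of [7] by
$$p_0(t)=v(t_0),\qquad p_j(t)=v(t_0)+\int_{t_0}^tF(p_{j-1}).$$
Since $\|\dot v\|\le2$ and $F$ is 2-Lipschitz, induction gives $\|p_j-v\|\le(2\varepsilon)^{j+1}$. Thus $\|p_k-v\|\le e^{-b}\le\eta^2/256$.

The function $p_j$ is piecewise polynomial of degree at most $j$. On a piece of $p_{j-1}$, the optimal actions need only change at the roots of fewer than $m^2$ non-zero polynomials of degree less than $j$. Each piece therefore splits into at most $jm^2$ pieces. Over all intervals, $p_k$ has at most
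$$P=\lceil(T+1)/\varepsilon\rceil\,(km^2)^k=N(b)^{O(1)}$$
pieces, where we used $b\ge T$ and $b\ge\log m$.

Let $t$ be an $\eta$-steep zero and let $I_t=[t,t+\eta/16]$. As $\dot g$ is 8-Lipschitz, $|\dot g|\ge\eta/2$ on $I_t$. So the intervals $I_t$ are disjoint, and $|g|\ge\eta^2/32$ at the right end of each.

The function $\tilde g=\langle c,p_k\rangle$ is within $\eta^2/128$ of $g$. Hence $|\tilde g|$ is below $\eta^2/64$ at the left end of $I_t$ and above it at the right end. It follows that $I_t$ contains either the boundary of a piece, or a solution of $|\tilde g|=\eta^2/64$ in a piece on which $\tilde g$ is not constant. There are at most $(2k+2)P$ such points. ∎

## D Proof of Lemma 3

Divide $[0,T]$ into $nT$ intervals of length $1/n$. If one of them contains an $\eta$-shallow zero, then $|g|\le\eta/n+8/n^2$ at its left end. Let $X_n$ be the number of left ends at which this inequality holds. Then $\mathbb E[X_n]\le DT(\eta+8/n)$. The number of shallow zeros, finite or not, is at most $\liminf_nX_n$. Fatou's lemma completes the proof. ∎

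## E Proof of Lemma 4

**Reduction to smooth data.** Mollify $\rho_0$, which does not increase $V$. Let $\ell_{l,a}$ be the affine expression in (2), and replace the right-hand side of (2) by
$$G_l=\pm\beta^{-1}\log\sum_ae^{\pm\beta\ell_{l,a}},$$
with the sign $+$ for $\max$ and $-$ for $\min$. This changes the vector field by at most $\beta^{-1}\log|\Sigma|$. By Gronwall's inequality, the state at time $t$ converges in distribution to the original one as $\beta\to\infty$ and the mollification vanishes. Upper bounds on the probabilities of the open sets $\{|\psi|<s\}$ pass to the limit, and they imply the stated bounds. It therefore suffices to treat the smooth system, uniformly in $\beta$.

**Evolution of the variation.** The density $\rho=\rho_t$ of the state is now smooth and compactly supported. It satisfies
$$\partial_t\rho+\sum_l\partial_l(\rho\,G_l)=0,$$
where $\partial_l=\partial/\partial z_l$. Let $i$ range over all random coordinates, which in case 1 include the $r_{l,a}$. Differentiating gives
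$$\partial_t(\partial_i\rho)+\sum_l\partial_l\big((\partial_i\rho)\,G_l\big)=-\sum_l\big(\partial_l\rho\;\partial_iG_l+\rho\;\partial_l\partial_iG_l\big).\tag{4}$$

We have $\partial_iG_l=\sum_a\alpha_{l,a}\,\partial_i\ell_{l,a}$, where the weights $\alpha_{l,a}$ are proportional to $e^{\pm\beta\ell_{l,a}}$ and sum to one. The derivatives $\partial_i\ell_{l,a}$ are constants with $\sum_i|\partial_i\ell_{l,a}|\le3$. Hence
$$\sum_i|\partial_iG_l|\le3,\qquad\sum_i|\partial_l\partial_iG_l|\le3\sum_a|\partial_l\alpha_{l,a}|.$$
The homogeneous part of (4) transports a signed density along the flow, which preserves its $L^1$ norm. Duhamel's formula gives
$$V(\rho_t)\le V(\rho_0)+3\int_0^t\Big(\sum_l\|\partial_l\rho\|_{L^1}+\sum_{l,a}\int\rho\,|\partial_l\alpha_{l,a}|\Big).\tag{5}$$

**The last term.** On every line parallel to axis $i$,
$$\sup\rho\le\tfrac12\int_{\text{line}}|\partial_i\rho|.\tag{6}$$

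In case 1, the numbers $\mathbf Q(l,a,l)$ lie in $[-1,0]$, and so
$$|\partial_l\alpha_{l,a}|=\beta\alpha_{l,a}\Big|\sum_{a'\ne a}\alpha_{l,a'}\big(\mathbf Q(l,a,l)-\mathbf Q(l,a',l)\big)\Big|\le\beta\alpha_{l,a}(1-\alpha_{l,a})=\Big|\frac{\partial\alpha_{l,a}}{\partial r_{l,a}}\Big|.$$
The weight $\alpha_{l,a}$ is monotone in $r_{l,a}$, so the right-hand side has integral at most $1$ along every line in that direction. By (6),
$$\int\rho\,|\partial_l\alpha_{l,a}|\le\tfrac12\|\partial\rho/\partial r_{l,a}\|_{L^1}.$$
Each pair $(l,a)$ is charged to its own coordinate, so the bracket in (5) is at most $V(\rho)$.

In case 2, $\alpha_{l,a}$ is log-concave, and hence unimodal along lines. Its variation along a line in direction $z_l$ is thus at most $2$. By (6), $\int\rho\,|\partial_l\alpha_{l,a}|\le\|\partial_l\rho\|_{L^1}$, and the bracket is at most $2|\Sigma|V(\rho)$.

Gronwall's inequality now bounds $V(\rho_t)$ by $e^{3t}V(\rho_0)$ and $e^{6|\Sigma|t}V(\rho_0)$, respectively. Finally, let variable $i$ have a coefficient of absolute value at least $\kappa$ in $\psi$. The set $\{|\psi|<s\}$ meets each line in direction $i$ in length at most $2s/\kappa$. By (6), its probability is at most $(s/\kappa)V(\rho_t)$. ∎

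## F Proof of Lemma 5

For payoff noise, apply case 2 of Lemma 4 with $L'=L$, $r=0$, $V(\rho_0)\le2m/\sigma$ and $\kappa=2/m$.

For absorption noise, let $L'=L\setminus\{\top,\bot\}$ and $r_{l,a}=\mathbf R(l,a,\top)$. The restriction of $v$ to $L'$ solves (2). Condition on all the sums $\mathbf R(l,a,\top)+\mathbf R(l,a,\bot)$. This fixes $\mathbf Q(l,a,k)$ for $l,k\in L'$, and leaves $r$ uniform on a box with sides $\lambda_{l,a}$. Each sum has density $\lambda_{l,a}/\sigma^2$ on an interval of length $2\sigma$. Therefore
$$\mathbb E[1/\lambda_{l,a}]=2/\sigma.\tag{7}$$

Draw $h$ uniformly from $[0,1]^{L'}$, independently of everything else, and put
$$\tilde r_{l,a}=r_{l,a}-\sum_{k\in L'}\mathbf Q(l,a,k)h_k,\qquad z(t)=v(t)|_{L'}+h.$$
Then $\tilde r_{l,a}+\sum_{k\in L'}\mathbf Q(l,a,k)z_k(t)=q_{l,a}(v(t))$. So $z$ solves (2) with constant terms $\tilde r$. Moreover, the gap between $a$ and $a'$ is an affine function of $(\tilde r,z(t))$ in which $\tilde r_{l,a}$ has coefficient $1$.

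The pair $(\tilde r,z(0))$ is the image of $(r,h)$ under a volume-preserving shear and a translation. Since $\sum_k|\mathbf Q(l,a,k)|\le2$, the chain rule shows that its density satisfies
$$V(\rho_0)\le2m+6\sum_{l,a}1/\lambda_{l,a}.$$
By (7), the expectation of this bound is at most $14m/\sigma$. Apply case 1 of Lemma 4 and average over the conditioning. ∎

## G Proofs of Theorem 2 and Corollary 1

Take $D$ from Lemma 5 and $\eta=1/D$. By Lemma 3, each gap has at most $T$ shallow zeros in expectation. In Lemma 2 we have $b=O(H)$, so each gap has at most $N(H)^{O(1)}$ steep zeros. Since $m,T\le N(H)$,
$$\mathbb E[K]\le m^2\big(T+N(H)^{O(1)}\big)=N(H)^{O(1)}.$$
The running time follows from Theorem 1, as $K_\tau\le K$.

For the corollary, condition on the noise used for remaining times below an integer $i$. This fixes $v(i)\in[0,1]^L$. On $[i,i+1]$ we then have a game with payoffs $v(i)$, time bound $1$ and fresh noise, to which Theorem 2 applies. Each integer adds at most $m$ further switching points. The algorithm and the analysis in Appendix B already cut time at the integers, so they apply unchanged. ∎

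## H Proof of Theorem 3

Keep the notation of Appendix F. With the values of $\top$ and $\bot$ fixed, the map $z\mapsto z+F(z)$ is a $(1-\gamma)$-contraction on $\mathbb R^{L'}$ that preserves $[0,1]^{L'}$. So $F$ has a unique zero $v^*$, and Gronwall's inequality gives $\|v(t)-v^*\|\le e^{-\gamma t}$. Let $\Delta$ be the least difference, over all locations with a choice, between the best and second-best qualities at $v^*$.

We bound $\Delta$ by an isolation argument in the style of [14]. Let $v^{l,a}$ be the zero of $F$ for the game without the action $(l,a)$. If $\Delta\le s$, then some second-best action $(l,a)$ has $|q_{l,a}(v^*)|\le s$, because the best quality is $0$. Removing that action leaves $v^*$ a zero, so $v^*=v^{l,a}$. Under the conditioning of Appendix F, $q_{l,a}(v^{l,a})$ is $r_{l,a}$ plus a term that is independent of $r_{l,a}$. By (7) and a union bound,
$$\Pr(\Delta\le s)\le4ms/\sigma.$$

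Let $J$ be the least positive integer with $2e^{-\gamma J}<\Delta$. Then $\Pr(J\ge j)\le8(m/\sigma)e^{-\gamma(j-1)}$. For $t\ge J$, the best actions at $v(t)$ are those at $v^*$. Hence, for every $T$, $K$ is at most the number of ties in $[0,J]$.

Put $D_j=14(m/\sigma)e^{3j}$ and $\eta_j=2^{-j}/D_j$, and fix a gap. By Lemma 3, the expected numbers of $\eta_j$-shallow zeros in $[0,j]$ sum to at most $\sum_jj2^{-j}=2$. By Lemma 2, there are at most $N(b_j)^{O(1)}$ $\eta_j$-steep zeros in $[0,j]$, where $b_j=O(j+\log(m/\sigma))$. The inequality
$$\sqrt{b\log(mb)}\le\zeta b+\zeta^{-1}\log(mb),$$
with $\zeta$ a small constant multiple of $\gamma$, bounds this number by $e^{\gamma j/2}(jm/\sigma)^{O(1/\gamma)}$. Consequently
$$\mathbb E[K]\le2m^2+m^2\sum_{j\ge1}\Pr(J=j)\,e^{\gamma j/2}(jm/\sigma)^{O(1/\gamma)}=\big(m/(\gamma\sigma)\big)^{O(1/\gamma)}.$$

To solve the game, apply Theorem 1 with precision $\pi/2$ and time bound $T'=\min\{T,\lceil\gamma^{-1}\log(8/\pi)\rceil\}$. Use the resulting strategies for the first $T'$ time units of the play, and arbitrary actions afterwards. If $T'<T$, then under all strategies the play is absorbed by time $T'$ with probability at least $1-\pi/8$. The total error is therefore below $\pi$. ∎

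## I Proof of Theorem 4

**Facts about $w=\dot v$.** In a reachability game $v(s)\ge v(0)$, so Lemma 1 gives $w\ge0$. The derivative of $q_{l,a}(v(t))$ is $\sum_k\mathbf Q(l,a,k)w_k\ge-w_l$. Hence $\dot w_l\ge-w_l$ almost everywhere, and
$$w_l(s)\le e^{t-s}w_l(t)\qquad(s\le t).\tag{8}$$

Start from the goal set, and repeatedly add every location at which some action (for the reachability player) or every action (for the safety player) has a positive rate into the current set. The final set does not depend on the noise. Outside it, $v_l\equiv0$ and a single action is optimal throughout.

Inside it, view the play as driven by a Poisson clock of rate $1$. The reachability player can ensure that each tick leads to a location that was added earlier with probability at least $\mu/e$. Thus $v_l(\tau)\ge e^{-1}(\mu\tau/e)^m/m!$. If $l$ is not a goal, then (8) gives $v_l(\tau)\le e\,w_l(\tau)$, and so
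$$\log(1/w_l(\tau))=O\big(m\log(m/(\mu\tau))\big).\tag{9}$$

Fix such a location $l$ and two of its actions $a,b$. Let $\rho_c$ be the total rate of an action $c$. We bound the expected number of times in $[\tau,T]$ at which both $a$ and $b$ are optimal, on the event $\rho_a\le\rho_b$. Summing over all $l$ and all ordered pairs bounds $\mathbb E[K_\tau]$.

**One free parameter.** Condition on the noise of all other actions, and on the differences between the $n\le m$ noise variables of $(l,a)$. Then $y=\log\rho_a$ is uniform on an interval of some length $\lambda$. The vector of differences has density $\lambda/\sigma^n$ on a set of volume $n\sigma^{n-1}$, so $\mathbb E[1/\lambda]=n/\sigma$.

The quality of an action $c$ is $q_c=\rho_c(u_c(t)-v_l(t))$, where $u_c$ is a weighted average of the values of its successors. The functions $u_c$ are non-decreasing. They do not depend on $y$, because $l$ lies on no cycle. Write $f_y$ for $v_l$ under the parameter $y$. As $w\ge0$, it solves the scalar equation
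$$\dot f_y=\mathop{\mathsf{opt}}_c\ \rho_c\,(u_c-f_y)^+,\qquad f_y(0)=0.\tag{10}$$

Divide the range of $y$ on which $e^y\le\rho_b$ into at most $1+8T\lambda$ cells of length at most $1/(8T)$. Fix a cell with right end $\bar y$. Bars denote quantities at $\bar y$, and $W=\dot f_{\bar y}$. By (8) and (9), $W$ is positive on $[\tau,T]$.

**Comparison within a cell.** The right-hand side of (10) is non-decreasing in $y$ and in $t$. So $f_y$ is non-decreasing in $y$, and $t\mapsto f_{\bar y}(e^{y-\bar y}t)$ is a subsolution for the parameter $y$. With (8), this gives
$$0\le f_{\bar y}(t)-f_y(t)\le f_{\bar y}(t)-f_{\bar y}(e^{y-\bar y}t)\le\tfrac18e^{1/8}W(t)\le W(t)/4.$$
Hence each $q_c$ is a number in $[\bar q_c,\bar q_c+W/4]$ multiplied by a factor in $[e^{-1/8},1]$. By (10), $e^{-1/8}W\le\dot f_y\le\frac54W$. It follows that $a$ and $b$ can both be optimal only at times in the closed set
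$$A=\{t\in[\tau,T]:\ \bar q_a(t),\bar q_b(t)\in[W(t)/2,\,2W(t)]\}.$$

**Counting ties.** Let $g(t,y)=q_a-q_b$. For $t\in A$ and $y<y'$ in the cell,
$$g(t,y')-g(t,y)=(e^{y'}-e^y)(u_a-f_{y'})+(\rho_b-e^y)(f_{y'}-f_y)\ge(y'-y)\,e^{y-\bar y}\,\bar q_a\ge(y'-y)W/3.$$
For all $t\le T$ and all $y$ in the cell,
$$|\partial_tg|\le h:=\bar\rho_a\dot u_a+\rho_b\dot u_b+2W.$$
The zeros of $g$ with $t\in A$ therefore form the graph of a Lipschitz function $y^*(t)$ on a closed subset of $A$, with $|\dot y^*|\le3h/W$ almost everywhere. The one-dimensional area formula gives
$$\int_{\text{cell}}\#\{t\in A:g(t,y)=0\}\,dy\le3\int_A h/W.$$

To bound the integral, let $\Gamma=W+\bar q_a^++\bar q_b^+$, so that $W\le\Gamma\le3$. Almost everywhere $\dot\Gamma\ge-3W$. Almost everywhere on $A$ we have $\dot\Gamma\ge h-5W$ and $\Gamma\le5W$. Thus $\dot\Gamma/\Gamma+5$ is non-negative, and it is at least $h/(5W)$ on $A$. By (9),
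$$\int_Ah/W\le5\log\frac3{W(\tau)}+25T=O\Big(T+m\log\frac m{\mu\tau}\Big).$$

Summing over the cells and dividing by $\lambda$ multiplies this by at most $1/\lambda+8T$, whose expectation is at most $m/\sigma+8T$. There are fewer than $m^2$ triples $(l,a,b)$, which proves the bound on $\mathbb E[K_\tau]$. Theorem 1 gives the running time. ∎

## J Proof of Theorem 5

### J.1 An oscillating system

Fix integers $B\ge2$ and $k\ge1$, and let $S=9B$. Divide $[\frac13,\frac23]$ into $2B$ equal intervals. Let $\varphi$ vanish outside them. On each of them let $\varphi$ be a trapezoid, of height $S$ and $-S$ alternately, starting with $S$. Each trapezoid vanishes at the ends of its interval, is linear on the outer thirds, and is constant on the middle third.

Each trapezoid has area $1$, and each outer third contributes $\frac14$. So $\Phi(s)=\int_{-\infty}^s\varphi$ rises from $0$ to $1$ and returns to $0$ exactly $B$ times, with slope $\pm S$ whenever $\Phi\in[\frac14,\frac34]$. We can write
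$$\varphi(s)=162B^2\sum_{i=0}^{6B}\omega_i(s-s_i)^+,\qquad s_i=\tfrac13+\tfrac i{18B},\quad\omega_i\in\{0,\pm1\},\quad\sum_i\omega_i=0.$$

On $[0,1]$ define $y_0(t)=t$ and
$$\dot y_j=S^{j-1}\varphi(y_{j-1}),\qquad y_j(0)=0.$$
We claim that $y_j$ meets $[\frac13,\frac23]$ only in finitely many complete traversals of slope $\pm S^j$, of which $B^j$ are upward. This is clear for $j=0$. If it holds for $j$, then $y_{j+1}=\Phi(y_j)$ during upward traversals, $y_{j+1}=-\Phi(y_j)\le0$ during downward traversals, and $y_{j+1}=0$ elsewhere. The claim for $j+1$ follows. In particular, $y_k$ rises from $0$ to $1$ exactly $B^k$ times, all within $[\frac13,\frac23]$.

### J.2 The CTMDP

The maximising player owns all locations. They are an absorbing location $o$, two locations $\mathsf{one}$ and $\mathsf{clk}$, and *layer locations* $(j,i)$ for $1\le j\le k+1$ and $0\le i\le6B$. Put
$$u_l(t)=e^{t/2}(v_l(t)-v_o).$$

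We specify an action of total rate $\frac12$ by the linear form $\ell(u)=\sum_{l'\ne o}\mathbf R(l,a,l')u_{l'}$, with the unused rate leading to $o$. A *reset* action leads to $o$ with rate $1$, and we give it the form $\ell(u)=-u_l/2$. In both cases the quality is $e^{-t/2}(\ell(u)-u_l/2)$. Equation (1) therefore says that $\dot u_l$ is the maximum of the forms available at $l$.

The construction has parameters $\nu\in(0,\frac12]$ and $\chi\in\{1,-1\}$. The only form at $\mathsf{one}$ is $0$, so $u_{\mathsf{one}}$ is a constant $U$. The only form at $\mathsf{clk}$ is $\nu u_{\mathsf{one}}$. Let $\alpha=1/(36B)$, and define
$$C_0=\frac1\nu,\qquad\varepsilon_j=\frac\alpha{2|C_{j-1}|},\qquad C_j=\frac{162B^2S^{j-1}\chi}{\varepsilon_j},$$
$$Y_0=C_0(u_{\mathsf{clk}}+\chi u_{\mathsf{one}}),\qquad Y_j=C_j\sum_i\omega_iu_{(j,i)}.$$
Location $(j,i)$ has actions $0$ and $1$, with the forms
$$\ell_j=\alpha\Big(u_{\mathsf{one}}+u_{\mathsf{clk}}+\sum_{i'}u_{(j-1,i')}\Big)\qquad\text{and}\qquad\ell_j+\chi\varepsilon_j(Y_{j-1}-s_iu_{\mathsf{one}}),$$
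where the sum is omitted for $j=1$. Each form has at most $6B+3$ coefficients, all in $[0,2\alpha]$, so these are valid actions. Moreover,
$$\log(1/\varepsilon_{k+1})=O(k^2\log B+\log(1/\nu)).\tag{11}$$

Suppose that $U$ has sign $\chi$, and that at some time $t_1$ we have $Y_0=0$ and all layer locations have equal values. We call the solution from that state, with actions $0$ and $1$ only, the *ideal* solution. On $[t_1,t_1+1]$ it satisfies $Y_j(t)=Uy_j(t-t_1)$. For $j=0$ this holds because $\dot Y_0=U$. If it holds for $j-1$, then
$$\dot u_{(j,i)}=\ell_j+|U|\varepsilon_j(y_{j-1}-s_i)^+.$$
Since $\sum_i\omega_i=0$, this gives $Y_j(t_1)=0$ and $\dot Y_j=US^{j-1}\varphi(y_{j-1})$, as required.

Consider the location $(k+1,0)$ in the ideal solution. Action $1$ is better than action $0$ when $y_k=1$, and worse when $y_k=0$. In both cases the qualities differ by at least
$$M=e^{-(t_1+1)/2}|U|\,\varepsilon_{k+1}/3.$$

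### J.3 Reachability and absorption noise

Let $o=\top$ be the goal, add a sink $\bot$, and take $\chi=-1$, $\nu=\frac12$ and $T=1$. Then $u_l(0)=-1$ for all $l\ne o$, so the solution of the unperturbed game is ideal, with $t_1=0$ and $U=-1$. Every optimal strategy has at least $B^k$ switching points in $[\frac13,\frac23]$. Taking $B=2$ and $k=\Theta(m)$ proves item 3.

Absorption noise changes each quality at a point of $[0,1]^L$ by at most $2\sigma$. By Lemma 1 it changes $v$ by at most $2\sigma$ on $[0,1]$, and hence each gap by at most $8\sigma$. As $M\ge\varepsilon_{k+1}/5$, we still have $K\ge B^k$ provided that $\sigma<\varepsilon_{k+1}/40$.

### J.4 Payoff noise

Here the CTMDP first forgets the noise in its layers, and only then starts to oscillate. Take $\chi=1$ and $\nu=4/T$, and give every layer location a reset action. The payoffs are $\frac12$ at $o$, $\frac58$ at $\mathsf{one}$, $\frac18$ at $\mathsf{clk}$, and $\frac12-\sigma$ in the layers. For every outcome of the noise,
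$$U\in[\tfrac3{32},\tfrac5{32}],\qquad u_{\mathsf{clk}}(0)\in[-\tfrac{13}{32},-\tfrac{11}{32}],\qquad u_{(j,i)}(0)\in[-2\sigma,0].$$
Thus $u_{\mathsf{clk}}+u_{\mathsf{one}}=\nu U(t-t_1)$ for some $t_1\in[\frac3{10}T,\frac56T]$. Since $T\ge8$, we have $t_1+1\le T$.

On $[0,t_1]$ the solution is $u_{(j,i)}(t)=e^{-t/2}u_{(j,i)}(0)$. Indeed, along this curve the reset form is non-negative. The other two forms are non-positive, because the layer values, $u_{\mathsf{clk}}+u_{\mathsf{one}}$ and $-s_iU$ are all non-positive.

Compare this with the ideal solution whose layers have $u=0$ at time $t_1$. By induction on $j$, both $\ell_j$ and the values of layer $j$ are non-negative in that solution. So resetting is never better than action $0$, and the ideal solution solves the Bellman equation of the CTMDP with resets.

In the original coordinates, the two solutions differ by at most $2\sigma e^{-t_1}$ at time $t_1$. By Lemma 1 this remains true afterwards, so their gaps differ by at most $4\sigma e^{-t_1}$. We also have $M\ge e^{-t_1/2}\varepsilon_{k+1}/64$. Therefore, if $\sigma e^{-t_1/2}<\varepsilon_{k+1}/256$, then action $1$ is the unique optimal action at $(k+1,0)$ whenever $y_k=1$, and it is not optimal whenever $y_k=0$. Again $K\ge B^k$.

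### J.5 Choice of parameters

The conditions at the end of J.3 and J.4 both follow from
$$e^{-b/8}<\varepsilon_{k+1}/256.\tag{12}$$
Take $B=\lfloor\sqrt m\rfloor$ and $k=\lfloor c\sqrt{b/\log m}\rfloor$. Choose the constant $c>0$ small, and then $C$ large. Since $b\ge C\log m$, we have $k\ge1$. Since $b\le m$, the CTMDP has $O(kB)\le m$ location-action pairs. By (11),
$$\log(1/\varepsilon_{k+1})=O(c^2b+\log m)=O(c^2b+b/C),$$
so (12) holds. Finally, $B^k=\exp(\Omega(\sqrt{b\log m}))$, which proves items 1 and 2. ∎
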